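# Embedding Collapse in Continuous Language Flows under Brier Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

When a continuous language flow learns its token embeddings, it can eliminate reconstruction error by giving all tokens the same vector. The usual remedy is to supervise token identities, with cross-entropy (CE) or, more recently, with the Brier loss. We ask which embeddings minimize the Brier risk of a perfect denoiser, and find that they collapse as well. For independent tokens, we bound the diameter of any set of rare tokens at every global minimizer. The bound is zero when their frequencies agree. Under Zipf's law with $V$ tokens and unrestricted dimension, almost all probability mass collapses to one point exactly when the signal-to-noise ratio (SNR) is $o(\log V)$. The minimizer then carries a vanishing fraction of the attainable mutual information, and at fixed SNR we determine its limiting shape. Schedules that reach higher SNR still have collapsed local minimizers. For a broad class of dependent sequences, the rank of a minimizer is bounded independently of vocabulary size and embedding dimension. Finally, a separable proper score guarantees a constant fraction of the attainable information if and only if its curvature is within constant factors of that of CE.

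## 1 Introduction

Continuous language flows embed tokens as vectors, add Gaussian noise, and learn to reverse the corruption. If the embeddings are trained with mean squared error (MSE), they can collapse, because the regression target becomes trivial (Chen et al., 2026; Li et al., 2026). Predicting token identities from normalized embeddings with CE is the standard protection (Dieleman et al., 2022).

Jiang, Zang and Yu (2026) replace CE by the Brier loss in Token Identity Brier Flow (TIBF). They split the training risk into a posterior fitting error and a minimum risk $\mathcal R^*(E)$ that depends only on the embedding matrix $E$. They measure the quality of pretrained embeddings by the gap to $\inf_E\mathcal R^*(E)$, and show that joint training can raise $\mathcal R^*$ when this lowers the fitting error. They do not examine the embeddings that attain the infimum.

One would expect these embeddings to be well separated. The Brier score is strictly proper, its metric does not depend on $E$, and complete collapse maximizes $\mathcal R^*$. We show that the minimizers can nevertheless be almost completely collapsed. The Brier score gives little credit for raising a small posterior probability. A rare token therefore matters mainly because it dilutes the posteriors of frequent tokens, and this cost is smallest when the rare tokens share one location. The effect needs no fitting error, weight decay, or shortage of dimensions.

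This paper makes three contributions:

1. We prove a nonasymptotic merging theorem for all global minimizers. Under Zipf's law we find the exact order of SNR at which collapse ends, and the limiting shape at fixed SNR.

2. We show that degeneracy persists in two further settings. Schedules reaching high SNR have collapsed local minimizers, and minimizers for dependent sequences have bounded rank.

3. We characterize the separable proper scores whose optimal embeddings always retain a constant fraction of the attainable information.

## 2 Background and Problem Formulation

### 2.1 Gaussian Observations and Minimum Risk

Let $Y\in[V]$ have frequencies $\pi_1\ge\dots\ge\pi_V>0$, and write $\pi(T)=\sum_{v\in T}\pi_v$. Tokens are independent across positions except in Section 3.4, so one position suffices. An embedding $E\in\mathbb R^{V\times d}$, with $d\ge2$, has unit rows $e_v$. After rescaling, the Gaussian path of TIBF at noise level $\gamma$ is

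$$Z=\sqrt s\,e_Y+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d),\qquad s=de^{-\gamma}.$$

We call $s$ the SNR. Let $\varphi_x$ be the density of $\mathcal N(\sqrt s\,x,I_d)$. The observation density is $p=\sum_v\pi_v\varphi_{e_v}$, and the posterior is $q_v=\pi_v\varphi_{e_v}/p$.

TIBF samples noise levels from a finite window and weights them. We combine sampling and weighting into a fixed probability measure $\nu$ on $(0,S]$, called the schedule, with mean $\bar s$. The minimum half-Brier risk over all predictors is

$$\mathcal R^*(E)=\frac{1-\Phi(E)}2,\qquad \Phi(E)=\int\mathbb E\|q\|^2\,d\nu(s).$$

Let $I_s(E)$ be the mutual information between $Y$ and $Z$, and let $I(E)=\int I_s(E)\,d\nu$. The minimum CE risk is $\mathcal R^*_{\rm CE}(E)=\mathsf H(Y)-I(E)$. Here $\mathsf H$ is entropy in nats, and $h_2$ will denote binary entropy. A *minimizer* means a global minimizer of $\mathcal R^*$ unless stated otherwise.

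We also use the collision probability, mean embedding, and embedding variance:

$$\kappa=\sum_v\pi_v^2,\qquad \bar e=\sum_v\pi_ve_v,\qquad \sigma^2=\sum_v\pi_v\|e_v-\bar e\|^2=1-\|\bar e\|^2.$$

Small variance implies little information, since

$$I_s(E)\le\sum_v\pi_v\,\mathrm{KL}(\varphi_{e_v}\|\varphi_{\bar e})=\frac{s\sigma^2}2.\tag{1}$$

### 2.2 Risk as a Function of the Gram Matrix

Suppose a finitely valued random vector $\xi$ is observed as $\Sigma^{1/2}\xi+\varepsilon$, and let $C$ be its posterior covariance. The derivatives with respect to $\Sigma$ in a symmetric direction $\Delta$ satisfy

$$\partial_\Delta I=\tfrac12\operatorname{tr}(\Delta\,\mathbb EC),\qquad \partial_\Delta\,\mathbb EC=-\mathbb E[C\Delta C]\tag{2}$$

(Palomar and Verdú, 2006; Payaró and Palomar, 2009, Theorem 2). The right-hand sides are continuous in $\Sigma$, so the identities extend from positive definite matrices to all segments of positive semidefinite matrices. Our observation is equivalent to the case where $\xi=\delta_Y$ is the one-hot label and $\Sigma=sG$, with Gram matrix $G=EE^\top$.

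If $d\ge V$, we can write $E=G^{1/2}O$ with $OO^\top=I_V$. Nearby Gram matrices then come from nearby embeddings, so a local minimizer in $E$ is a local minimizer in $G$.

**The CE baseline.** By Eq. (2), $I$ is concave in $G$, as is known in precoder design (Xiao et al., 2011). The concavity is strict. A zero second derivative forces $\Delta$ to vanish as a quadratic form on the range $\mathbf1^\perp$ of $C$. Since $\Delta$ has zero diagonal, testing on $\delta_v-\delta_w$ gives $\Delta=0$. Thus, for $d\ge V$, all local minimizers of the CE risk are global and share one Gram matrix.

### 2.3 Attraction between Rare Tokens

**Proposition 1: Pairwise forces.** Along any segment of Gram matrices,

$$\begin{aligned}
\partial_\Delta\mathcal R^*_{\rm CE}&=\sum_{v<w}\Delta_{vw}\int s\,\mathbb E[q_vq_w]\,d\nu,\\
\partial_\Delta\mathcal R^*&=\sum_{v<w}\Delta_{vw}\int s\,\mathbb E\big[q_vq_w(q_v+q_w-\|q\|^2)\big]\,d\nu.
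\end{aligned}$$

This follows from Eq. (2) with $C=\operatorname{diag}(q)-qq^\top$ and $\mathcal R^*=\frac12\int\operatorname{tr}\mathbb EC\,d\nu$.

Under CE every pair of tokens repels. Under the Brier loss, two tokens attract when their posterior probabilities are small compared with $\|q\|^2$. This does not yet locate a minimizer, because moving a token changes its distance to all the others. The next section determines the outcome.

## 3 Structure of Optimal Embeddings

### 3.1 Merging of Rare Tokens

For a set $T$ of tokens, define

$$\operatorname{diam}_T(E)=\max_{v,w\in T}\|e_v-e_w\|,\qquad \operatorname{osc}_T=\max_{v\in T}\pi_v-\min_{v\in T}\pi_v.$$

**Theorem 1 (Merging at every minimizer).** Let $K=32(1+9S)(1+16S)e^{24S}$. If $\pi_v\le\kappa/K$ for all $v\in T$, then every minimizer, in every dimension, satisfies

$$\boxed{\ \operatorname{diam}_T(E)\le\frac{K\operatorname{osc}_T}{\kappa\,\pi(T)}.\ }$$

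In particular, any two tokens with the same frequency, at most $\kappa/K$, receive the same vector.

The proof in Appendix A adds the optimality conditions for two kinds of token moves, chosen so that the first-order cost of dilution cancels.

Zipf's law is $\pi_v=1/(vH_V)$, where $H_V=\sum_{v\le V}1/v$. It has $\kappa\ge H_V^{-2}$, so nearly all tokens are rare in the sense of Theorem 1.

**Corollary 1 (Range of collapse).** Assume Zipf's law, $d\ge V$, and $V\to\infty$. Let $E$ be any minimizer.

1. If $S=o(\log V)$, then $\sigma^2\to0$ and $I(E)/\max_{E'}I(E')\to0$.
2. If $\nu$ is concentrated at one level $s=s(V)$, then $\sigma^2\to0$ if and only if $s=o(\log V)$.

### 3.2 The Limiting Shape

At fixed SNR, the distance of a token from the collapsed cluster is an explicit function of its frequency.

**Theorem 2 (Limiting shape).** Fix $s>0$ and $\alpha\in[1/2,1]$. Let $\nu$ be concentrated at $s$, let $\pi_v\propto v^{-\alpha}$, and let $d=d(V)\ge2$ be arbitrary. As $V\to\infty$, every minimizer satisfies $\Phi(E)\sim e^{4s}\kappa$ and $\sigma^2\to0$. With $u=\bar e/\|\bar e\|$, uniformly over all tokens,

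$$s\|e_v-u\|^2=\min\Big\{4s,\ \max\Big\{0,\ \log\frac{\pi_v}{2e^{4s}\kappa}\Big\}\Big\}+o(1).$$

Tokens with $\pi_v\le2e^{4s}\kappa$ converge to the pole $u$, and tokens with $\pi_v\ge2e^{8s}\kappa$ converge to $-u$. Under Zipf's law, all but $O(\log V)$ tokens converge to $u$. The theorem also shows that $\kappa$ is the correct scale of rarity in Theorem 1.

### 3.3 Collapsed Local Minimizers at High SNR

Extending the schedule to high SNR does not remove collapse from the optimization landscape. Define

$$a=\int\frac{se^{-12s}}{1+9s}\,d\nu(s),\tag{3}$$

which measures the weight on moderate SNR. The next bound has no factor exponential in $S$.

**Theorem 3 (Collapsed local minimizers).** Let $K'=136\,\bar s/(a\,\pi(T)^2)$ and $D_0=K'\operatorname{osc}_T/(\kappa\,\pi(T))$. Suppose $\pi_v\le\kappa/K'$ on $T$ and $D_0<1/(2\sqrt S)$. Then, in every dimension, $\mathcal R^*$ has a local minimizer with $\operatorname{diam}_T(E)\le D_0$.

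**Corollary 2 (Loss of the vocabulary).** Assume Zipf's law, and let $S$ and $1/a$ be at most a fixed power of $\log V$. There are $R=(\log V)^{O(1)}$ and local minimizers such that

$$\sup_{s\le S}I_s(E)\to0,\qquad \mathcal R^*(E)\to\tfrac12,\qquad \sup_{s\le S}\Pr\big(\arg\max_vq_v>3R\big)\to0.$$

For example, take $\nu$ uniform on $(0,\log^2V]$ and $d\ge V$. Orthonormal embeddings have $\mathcal R^*\to0$ by Eq. (A.2) below, while these local minimizers have asymptotically the largest possible risk.

An exact flow has the law of $Z$ at each noise level (Jiang et al., 2026, Appendix C.3). With argmax decoding at any $s\le S$, even a perfect network then generates almost exclusively from $3R$ tokens, whose total frequency tends to zero. Appendix B proves Theorem 2 and both corollaries.

### 3.4 Dependent Tokens

Now let $(Y_1,\dots,Y_L)$ have any joint law whose positions all have marginal $\pi$. As in TIBF, each posterior $q_k$ conditions on the whole noisy sequence, and $\mathcal R^*$ averages over positions. Rare tokens now carry information about their neighbors, but the number of directions they use remains bounded.

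**Theorem 4 (Bounded rank).** Suppose that, for every position $k$ and every token $v\ne1$,

$$\Pr(Y_k=1\mid Y_{-k})\ge\beta>0\ \text{ almost surely},\qquad \mathbb E\big[\Pr(Y_k=v\mid Y_{-k})^2\big]\le B\pi_v^2.$$

Then every minimizer satisfies

$$\operatorname{rank}E\le1+\frac{2LBe^{6S}}{\beta^2}.$$

If $d\ge V$, the same bound holds for every local minimizer.

The bound involves neither $V$ nor $d$. The hypotheses hold when tokens are emitted independently from a stationary hidden sequence with arbitrary dependence, provided each state has probability at least $1/B$ and emits token 1 with probability at least $\beta$. See Appendix C for the proof.

### 3.5 Other Proper Scores

Let $\phi$ be continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $\phi''>0$. It generates a separable proper score whose minimum conditional risk is $-\sum_v\phi(q_v)$, up to a constant (Dawid and Musio, 2014). Put $\psi(x)=x\phi''(x)$. CE has $\psi=1$, and the half-Brier loss has $\psi(x)=x$.

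Define the guaranteed information fraction

$$\eta(\phi)=\inf\frac{I(E)}{\max_{E'}I(E')}.$$

The infimum ranges over $V,d\ge2$, frequencies, schedules, and embeddings $E$ that minimize the risk of this score for independent tokens.

**Theorem 5 (Scores that preserve information).** We have $\eta(\phi)>0$ if and only if $0<\inf\psi\le\sup\psi<\infty$. In that case $\eta(\phi)\ge\inf\psi/\sup\psi$.

Among the power scores, which have $\psi(x)=x^{\alpha-1}$ with $\alpha>0$, only CE has $\eta>0$. The theorem also supplies a repair: adding $\lambda$ times CE to the half-Brier loss guarantees the fraction $\lambda/(1+\lambda)$. Appendix D contains the proof.

## 4 An Example with Two Frequencies

Give token 1 frequency $\beta<1/4$, and let the other $n=V-1$ tokens be equally frequent.

**Global minimizers.** Fix $\beta$ and $\nu$, and take $V$ large and $d\ge V$. By Theorem 1, every Brier minimizer gives all $n$ rare tokens the same vector. Every CE minimizer places them at the vertices of a nondegenerate regular simplex, and so has rank at least $V-2$.

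**Local minimizers at a realistic size.** The general constants above are conservative, but this example admits a direct calculation.

**Proposition 2: An explicit collapsed minimum.** Let $\nu$ be uniform on $(0,S]$, and suppose

$$n\big(h_2(\beta)-(1+S/2)e^{-S/2}\big)>4S^2.$$

Then $e_1=-u$, $e_2=\dots=e_V=u$ is a local minimizer in every dimension, and it is strict in terms of $G$.

Take the GPT-2 vocabulary size $V=50{,}257$, with $\beta=0.05$ and $S=49$. The left side exceeds $9{,}970$ and the right side is $9{,}604$. Thus an embedding with only two distinct vectors is locally optimal, although orthonormal embeddings can be decoded with accuracy above 96% at $s=49$. Appendix E proves the claims of this section.

## 5 Related Work

### 5.1 Embedding Collapse in Language Flows

Collapse under MSE is observed by Chen et al. (2026) and motivates the frozen embeddings of Li et al. (2026). Wu et al. (2026) argue that CE avoids it because predictions must concentrate on the correct token. Davis et al. (2026) give experiments and an informal gradient calculation showing that CE spreads embeddings apart. Our results show that this protection depends on the curvature of the logarithm near zero. Identity supervision alone does not provide it.

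### 5.2 Imbalanced Classes

The closest precedent for our mechanism is due to Breiman (1996). He showed that the best binary split under the Gini index, which is the Brier entropy, isolates the largest class, whereas Shannon entropy prefers balanced splits. There the two cells are imposed in advance. Here every token may have its own dimension, and the two poles arise from the optimization.

Fang et al. (2021) discovered minority collapse in classifiers, and Hong and Ling (2023) found a sharp threshold for it. Those results concern CE with noiseless features and a linear classifier under norm constraints or penalties. Our predictor is the unrestricted Bayes rule, and Section 4 exhibits collapse on data for which CE separates all rare tokens.

### 5.3 Information Measures in Gaussian Noise

Proposition 1 specializes the identities of Payaró and Palomar (2009). Aishwarya and Li (2025) prove that contracting the input of a Gaussian channel cannot increase the output entropy, a global counterpart of the repulsion under CE. Jiao et al. (2015) single out logarithmic loss through a data-processing axiom. Theorem 5 instead classifies scores by the representations they select. The passage from a factorized problem to semidefinite optimality conditions is standard (Burer and Monteiro, 2005).

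## 6 Conclusion

The minimum Brier risk rewards merging rare tokens, and its minimizers can discard almost all attainable information. This gives a reason to freeze embeddings, or to add a CE term, that applies even when posterior fitting is perfect.

The results concern population risk under a fixed schedule. They do not say whether training from a pretrained embedding reaches a collapsed minimum. The constants in Theorems 1, 3 and 4 are too large to give numerical predictions for current models, and for dependent tokens we prove bounded rank rather than merging.

## Appendix A. Token Moves and the Merging Bound

### A.1 Gaussian Identities

Completing the square gives

$$\frac{\varphi_{x_1}\cdots\varphi_{x_j}}{\varphi_c^{\,j-1}}=\exp\Big(s\sum_{i<i'}\langle x_i-c,\,x_{i'}-c\rangle\Big)\,\varphi_{c+\sum_i(x_i-c)}.\tag{A.1}$$

Also $\int\sqrt{\varphi_x\varphi_y}=e^{-s\|x-y\|^2/8}$ and $\mathbb E[q_vq_w]=\pi_v\pi_w\int\varphi_{e_v}\varphi_{e_w}/p$. For $v\ne w$, Cauchy–Schwarz and the bound $p\ge2\sqrt{\pi_v\pi_w\varphi_{e_v}\varphi_{e_w}}$ therefore give

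$$\pi_v\pi_w\,e^{-s\|e_v-e_w\|^2/4}\le\mathbb E[q_vq_w]\le\tfrac12\sqrt{\pi_v\pi_w}\,e^{-s\|e_v-e_w\|^2/8}.\tag{A.2}$$

In particular, $V$ orthonormal embeddings satisfy $1-\mathbb E\|q\|^2\le\frac12Ve^{-s/4}$.

### A.2 Moving a Set of Tokens to One Point

Fix $E$ and put $A=\sum_v\pi_v^2\varphi_{e_v}^2$, so that $\Phi(E)=\iint A/p\,dz\,d\nu$. Define

$$W(x)=\iint\frac{\varphi_x^2}{p}\,dz\,d\nu,\qquad U(x)=\iint\frac{A\varphi_x}{p^2}\,dz\,d\nu.$$

**Lemma A.1.** Let $\Omega$ be a convex subset of the unit ball with diameter at most $r$. Suppose the tokens embedded in $\Omega$ have total frequency at least $\theta>0$, and set

$$b=\theta^{-2}\int s(1+4sr^2)e^{3sr^2}\,d\nu.$$

Then $W$ is $4b$-Lipschitz on $\Omega$.

Moreover, let $x\in\Omega$ be a unit vector. Let $J$ be a set of tokens satisfying $e_v\in\Omega$, $\pi_v\le\tau$, and $\|x-e_v\|\le D$. If $E'$ is obtained by moving all of $J$ to $x$, then, with $a$ as in Eq. (3),

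$$\begin{aligned}\Phi(E')-\Phi(E)\ge{}&\sum_{v\in J}\pi_v^2\big(W(x)-W(e_v)\big)-\sum_{v\in J}\pi_v\big(U(x)-U(e_v)\big)\\&-2b\tau\,\pi(J)^2D^2+a\kappa\Big\|\sum_{v\in J}\pi_v(x-e_v)\Big\|^2.\end{aligned}\tag{A.3}$$

**Proof.** The density $p$ is at least $\theta$ times an average of densities $\varphi_c$ with $c\in\Omega$. By Jensen's inequality,

$$p^{-j}\le\theta^{-j}\operatorname{avg}_c\varphi_c^{-j},\qquad j=1,2.\tag{A.4}$$

*Lipschitz bound.* Let $W_s(x)=\int\varphi_x^2/p$ and $\mu=\sum_vq_ve_v$, so that $\nabla\log p=\sqrt s\,\mu-z$. Differentiating $W_s$ directly, and again after substituting $z=\sqrt s\,x+z'$, gives

$$\nabla W_s=2\sqrt s\int(z-\sqrt s\,x)\frac{\varphi_x^2}p=\sqrt s\int(z-\sqrt s\,\mu)\frac{\varphi_x^2}p.$$

Twice the second expression minus the first gives $\nabla W_s=2s\int(x-\mu)\varphi_x^2/p$. On $\Omega$, Eqs. (A.1) and (A.4) yield $\|\nabla W_s\|\le4sW_s\le4se^{sr^2}/\theta$. Integrating over $\nu$ proves the first claim.

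*Expansion.* Let $A'$, $p'$, and $\bar e'$ belong to $E'$. We have the identity

$$\frac{A'}{p'}-\frac Ap=\frac{A'-A}p-\frac{A(p'-p)}{p^2}-\frac{(A'-A)(p'-p)}{p^2}+\frac{A'(p'-p)^2}{p^2p'}.\tag{A.5}$$

The first two terms integrate to the $W$ and $U$ terms of Eq. (A.3).

*Third term.* Up to sign, its integral over $z$ is

$$\sum_{v,w\in J}\pi_v^2\pi_w\int\frac{(\varphi_x^2-\varphi_{e_v}^2)(\varphi_x-\varphi_{e_w})}{p^2}.$$

Write each difference as an integral along a segment. The displayed integral is then an average, over $y\in[e_v,x]$ and $y'\in[e_w,x]$, of

$$2s\int\langle z-\sqrt s\,y,\,x-e_v\rangle\,\langle z-\sqrt s\,y',\,x-e_w\rangle\,\frac{\varphi_y^2\varphi_{y'}}{p^2}.$$

For $c\in\Omega$, Eq. (A.1) gives $\varphi_y^2\varphi_{y'}/\varphi_c^2\le e^{3sr^2}\varphi_{2y+y'-2c}$. Under this last density, both $z-\sqrt s\,y$ and $z-\sqrt s\,y'$ have means of norm at most $2r\sqrt s$. Each inner product thus has second moment at most $(1+4sr^2)D^2$. By Eq. (A.4) and Cauchy–Schwarz, the third term contributes at most $2b\tau\,\pi(J)^2D^2$ in absolute value.

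*Fourth term.* This term is nonnegative, so we may assume $\bar e'\ne\bar e$. Let $\zeta$ be the unit vector along $\bar e'-\bar e$. For a row $c$ of $E'$, put $g(z)=\langle z+2\sqrt s\,c,\zeta\rangle$. Then $\int g\,(p'-p)=\sqrt s\,\|\bar e'-\bar e\|$.

By Eq. (A.1), $p^2p'/\varphi_c^2$ is at most $e^{12s}$ times an average of densities $\varphi_{x_1+x_2+x_3-2c}$ with unit vectors $x_i$. Under each of these, $g$ has second moment at most $1+9s$. Cauchy–Schwarz gives

$$\int\frac{\varphi_c^2(p'-p)^2}{p^2p'}\ge\frac{\big(\int g\,(p'-p)\big)^2}{\int g^2p^2p'/\varphi_c^2}\ge\frac{se^{-12s}}{1+9s}\|\bar e'-\bar e\|^2.$$

Sum over all rows of $E'$ with weights $\pi_v^2$ and integrate over $\nu$. This gives the last term of Eq. (A.3). ∎

### A.3 Proof of Theorems 1 and 3

Write $m=\pi(T)$, $\tau=\max_{v\in T}\pi_v$, and $D=\operatorname{diam}_T(E)$. Abbreviate $W_v=W(e_v)$ and $U_v=U(e_v)$. Suppose that $\Omega$ contains the embeddings of $T$, and that moving a subset of $T$ to a point $e_v$ with $v\in T$ never increases $\Phi$.

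Choose $w\in T$ whose embedding is at distance at least $D/2$ from the weighted mean of the embeddings of $T$. Moving all of $T$ to $e_w$ gives

$$0\ge\sum_{v\in T}\pi_v^2(W_w-W_v)-\sum_{v\in T}\pi_v(U_w-U_v)-2b\tau m^2D^2+\tfrac14a\kappa m^2D^2.$$

Next apply Eq. (A.3) to the move of $w$ alone to $e_v$. Drop its last term, multiply by $\pi_v/\pi_w$, and sum over $v\in T$. Since $\pi_w\le m$,

$$0\ge\sum_{v\in T}\pi_v\pi_w(W_v-W_w)-\sum_{v\in T}\pi_v(U_v-U_w)-2b\tau m^2D^2.$$

When the two inequalities are added, the $U$ terms cancel. Using $|W_w-W_v|\le4bD$, we obtain

$$\tfrac14a\kappa m^2D^2\le4bm\operatorname{osc}_TD+4b\tau m^2D^2.$$

Put $K_0=32b/a$. If $\tau\le\kappa/K_0$, the last term is at most half of the left side, and therefore

$$D\le\frac{K_0\operatorname{osc}_T}{\kappa m}.\tag{A.6}$$

**Theorem 1.** At a global minimizer no move increases $\Phi$. Take $\Omega$ to be the unit ball, with $r=2$ and $\theta=1$. Then $K_0\le K$, and Eq. (A.6) is the claim.

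**Theorem 3.** Set $r=1/(2\sqrt S)$, and let $E$ maximize $\Phi$ on the compact set $\{\operatorname{diam}_T\le r\}$. The moves above remain in this set. Take $\Omega=\operatorname{conv}\{e_v:v\in T\}$ and $\theta=m$. Then $b\le2e^{3/4}\bar s/m^2$, so $K_0\le K'$. Equation (A.6) gives $D\le D_0<r$. The constraint is therefore inactive, and $E$ is a local minimizer of the original problem. ∎

## Appendix B. Power-Law Frequencies

### B.1 Proof of Corollary 1

**Collapse.** Let $R=\lceil KH_V^3\rceil=V^{o(1)}$ and $T=\{v>R\}$. The mass outside $T$ is $h=H_R/H_V\to0$, and $\tau=\max_{v\in T}\pi_v\le\kappa/(KH_V^2)$. Theorem 1 gives $D=\operatorname{diam}_T(E)\to0$. Hence $\sigma^2\le4h+D^2\to0$, and $I(E)=o(\bar s)$ by Eq. (1).

For orthonormal embeddings, $I_s=s/2-\mathrm{KL}(p\|\varphi_0)$. The mixture over $T$ has $\chi^2$-divergence $(e^s-1)\sum_{v\in T}\pi_v^2/\pi(T)^2$ from $\varphi_0$. Convexity of KL and the bound $\mathrm{KL}\le\chi^2$ give

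$$I_s\ge\tfrac s2(1-h)-se^s\tau.\tag{B.1}$$

Since $e^S\tau\to0$, we have $\max I\ge(1/2-o(1))\bar s$. This proves part 1 and one direction of part 2. For the converse, pass to a subsequence on which one of the following two cases holds.

**The case $s\ge8\log V$.** Comparison with orthonormal embeddings gives $1-\Phi(E)\le\frac12e^{-s/8}$. We have $\sum_{v\ne w}\pi_v\pi_w\|e_v-e_w\|^2=2\sigma^2$, and $\kappa\le1/2$ for large $V$. Equation (A.2) and Jensen's inequality give

$$1-\Phi(E)\ge(1-\kappa)\exp\Big(-\frac{s\sigma^2}{2(1-\kappa)}\Big)\ge\tfrac12e^{-s\sigma^2}.$$

Thus $\sigma^2\ge1/8$.

**The case $c\log V\le s\le8\log V$, with $0<c\le1$ fixed.** Give the first $R=\lfloor V^{c/8}\rfloor$ tokens orthonormal vectors, and give all other tokens one further orthogonal vector. Applying Eq. (A.2) to these $R+1$ classes yields

$$\sum_{v\le R}\mathbb E[q_v(1-q_v)]\le(R+1)e^{-s/4}\to0.$$

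Every minimizer therefore has $\mathbb E[q_Y]=\Phi(E)\ge c/8-o(1)$.

For a minimizer, consider the event $\mathcal A=\{Y>V^{c/16},\ q_Y(Z)\ge V^{-c/32}\}$. Since $\mathbb E[q_Y]\le c/16+\Pr(\mathcal A)+o(1)$, it has probability at least $c/16-o(1)$.

At most $V^{c/32}$ tokens can have posterior at least $V^{-c/32}$. Under the product of the marginals of $Y$ and $Z$, the event thus has probability at most $V^{c/32}V^{-c/16}=V^{-c/32}$. Data processing gives

$$I_s(E)\ge\Pr(\mathcal A)\,\frac c{32}\log V-\log2.$$

By Eq. (1), $\sigma^2\ge c^2/2048-o(1)$. ∎

### B.2 Proof of Theorem 2

**Optimal value and variance.** Let $F=\{v\le\log V\}$ if $\alpha>1/2$, and $F=\{v\le V/\log V\}$ if $\alpha=1/2$. Then $\pi(F)\to0$ and $\sum_{v\in F}\pi_v^2\sim\kappa$. Placing $F$ at a unit vector $-x$ and all other tokens at $x$ shows that

$$\Phi(E)\ge\sum_{v\in F}\pi_v^2\int\frac{\varphi_{-x}^2}{\varphi_x+\pi(F)\varphi_{-x}}=(e^{4s}-o(1))\kappa.$$

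The integral does not depend on $d$, and it converges by monotone convergence.

Conversely, Jensen's inequality gives $\log p\ge\sum_v\pi_v\log\varphi_{e_v}=\log\varphi_{\bar e}-s\sigma^2/2$. Every unit vector $x$ satisfies

$$\|x-\bar e\|^2\le2+2\|\bar e\|^2=4-2\sigma^2.\tag{B.2}$$

Thus $W(x)\le e^{4s-3s\sigma^2/2}$ by Eq. (A.1). Since $\Phi(E)=\sum_v\pi_v^2W(e_v)$, it follows that $\Phi(E)\sim e^{4s}\kappa$ and $\sigma^2\to0$.

**Limits of $W$ and $U$.** Let $g=\varphi_{\bar e}/p$. Under $\varphi_{\bar e}$, the function $1/g$ has mean one and is at least $e^{-s\sigma^2/2}\to1$. Hence $g$ is bounded and tends to one in probability. By Cauchy–Schwarz and Eq. (A.1), this also holds under $\varphi_y$, uniformly for $\|y-\bar e\|\le6$.

Substitute $1/p=g/\varphi_{\bar e}$ into $W$ and $U$, and use Eq. (A.1) and $\|\bar e-u\|\to0$. Uniformly over unit vectors $x$,

$$W(x)=e^{s\|x-u\|^2}+o(1),\qquad U(x)=\sum_v\pi_v^2\Big(e^{s\|e_v-u\|^2+2s\langle e_v-u,\,x-u\rangle}+o(1)\Big).$$

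The first formula and $\Phi(E)\sim e^{4s}\kappa$ force $\|e_v+u\|\to0$ in probability under the weights $\pi_v^2/\kappa$. Put $y(x)=e^{s\|x-u\|^2}$. Since $\langle-2u,x-u\rangle=\|x-u\|^2$, we obtain

$$W(x)=y(x)+o(1),\qquad U(x)=\kappa\big(e^{4s}y(x)^2+o(1)\big).$$

**Position of each token.** Apply Eq. (A.3) with $\Omega$ the unit ball, $J=\{v\}$, $D=2$, and arbitrary $x$, and divide by $\pi_v$. Since $d\ge2$, the values $y(x)$ fill $[1,e^{4s}]$. Since also $\pi_1\to0$, the value $y(e_v)$ maximizes

$$\pi_vy-e^{4s}\kappa y^2$$

on this interval up to an error $o(\pi_v+\kappa)$, uniformly in $v$.

After division by $\pi_v+e^{4s}\kappa$, the objective is $\lambda y-(1-\lambda)y^2$ with $\lambda\in[0,1]$. Each function in this compact family has a unique maximizer on the interval. Approximate maximizers therefore approach exact ones uniformly in $\lambda$. The exact maximizer is $\pi_v/(2e^{4s}\kappa)$ clipped to $[1,e^{4s}]$, and taking logarithms finishes the proof. ∎

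### B.3 Proof of Corollary 2

Let $R=\lceil(\log V)^k\rceil$ and $T=\{v>R\}$. The mass outside $T$ is $h=O(\log\log V/\log V)$. Both $K'$ and $1/\kappa$ are eventually bounded by a power of $\log V$ that does not depend on $k$. For sufficiently large fixed $k$, Theorem 3 gives a local minimizer whose diameter $D$ on $T$ satisfies $(1+S)D\le1/\log V$.

Let $\widetilde Y$ be $Y$ with all of $T$ merged into one symbol. The chain rule and Eq. (1) give

$$I_s(E)\le\mathsf H(\widetilde Y)+\tfrac12SD^2\le h_2(h)+h\log R+\tfrac12SD^2\to0.$$

By Pinsker's inequality, $\Phi(E)-\kappa=\int\mathbb E\|q-\pi\|^2d\nu\le2I(E)$. Since $\kappa\to0$, we get $\mathcal R^*(E)\to1/2$.

For $v>3R$ we have $\pi_v\le\pi_{R+1}/2$. The inequality $q_v\ge q_{R+1}$ then requires $\sqrt s\,\langle e_v-e_{R+1},Z\rangle\ge\log2$. Given $Y$, the left side is Gaussian with mean at most $SD\le1/\log V$ and variance at most $SD^2\le1/\log^2V$. A union bound gives probability at most $Ve^{-c\log^2V}\to0$, for an absolute constant $c>0$. ∎

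## Appendix C. Rank Bound for Dependent Tokens

### C.1 Optimality Conditions

First let $d\ge V$, and let $E$ be a local minimizer. Apply Eq. (2) with $\xi=(\delta_{Y_1},\dots,\delta_{Y_L})$ and $\Sigma=sI_L\otimes G$. Since $\mathcal R^*=\frac1{2L}\int\operatorname{tr}\mathbb EC\,d\nu$,

$$\partial_\Delta\mathcal R^*=-\tfrac12\operatorname{tr}(M\Delta),\qquad M=\frac1L\sum_k\int s\,\mathbb E\big[(C^2)_{kk}\big]\,d\nu\succeq0.$$

Here $(C^2)_{kk}$ is the $k$th diagonal $V\times V$ block.

By Section 2.2, $G$ maximizes $\operatorname{tr}(MG')$ over positive semidefinite $G'$ with unit diagonal. This semidefinite program is strictly feasible. Duality gives a diagonal matrix $\Lambda\succeq M$ with $(\Lambda-M)G=0$. Its entries satisfy $\Lambda_v\ge M_{vv}>0$.

The rank of $G$ is at most the multiplicity of the eigenvalue one of $\Lambda^{-1/2}M\Lambda^{-1/2}$. This matrix is positive semidefinite, so the multiplicity is at most its trace. Therefore

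$$\operatorname{rank}E\le1+\sum_{v\ne1}\frac{M_{vv}}{\Lambda_v}.\tag{C.1}$$

### C.2 Proof of Theorem 4

Fix a position $k$ and let $\omega_v=\Pr(Y_k=v\mid Z_{-k})$. This is a conditional expectation of $\Pr(Y_k=v\mid Y_{-k})$. Hence $\omega_1\ge\beta$, $\mathbb E\omega_v=\pi_v$, and $\mathbb E\omega_v^2\le B\pi_v^2$ for $v\ne1$.

Given $Z_{-k}$, position $k$ is a one-token problem with prior $\omega$. Equations (A.1), (A.2), and (A.4) give, for $v\ne1$,

$$\mathbb E[q_{k,v}^2]\le e^{4s}B\pi_v^2,\qquad \mathbb E[q_{k,1}q_{k,v}]\ge e^{-s}\beta\pi_v.$$

Each of the $L$ blocks in column $(k,v)$ of $C$ is $q_{k,v}$ times a difference of probability vectors. The column has squared norm at most $2Lq_{k,v}^2$, so

$$M_{vv}\le2LBe^{4S}\bar s\,\pi_v^2.\tag{C.2}$$

Let $f\ge0$ with $f_1=0$. Keeping only entry $(k,1)$ of $C(\delta_k\otimes f)$ shows that $f^\top(C^2)_{kk}f\ge\big(q_{k,1}\sum_vq_{k,v}f_v\big)^2$. By Jensen's inequality,

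$$f^\top\Lambda f\ge f^\top Mf\ge\beta^2e^{-2S}\bar s\Big(\sum_v\pi_vf_v\Big)^2.$$

Choosing $f_v=\pi_v/\Lambda_v$ for $v\ne1$ gives $\sum_{v\ne1}\pi_v^2/\Lambda_v\le e^{2S}/(\beta^2\bar s)$. Combining this with Eqs. (C.1) and (C.2) proves the bound for $d\ge V$.

Now let $d<V$. If $d$ is at most the bound, there is nothing to prove. Otherwise a global minimizer in dimension $V$ fits in $\mathbb R^d$. Every global minimizer in dimension $d$ is then also one in dimension $V$, and obeys the bound. ∎

**Hidden-state models.** Let $X_k$ be the hidden state, and put $\rho_v=\Pr(Y_k=v\mid X_k)$. Each state has probability at least $1/B$, so $\rho_v\le B\pi_v$ and $\mathbb E\rho_v^2\le B\pi_v^2$. Both hypotheses now follow from $\Pr(Y_k=v\mid Y_{-k})=\mathbb E[\rho_v\mid Y_{-k}]$.

## Appendix D. Classification of Separable Scores

An optimal embedding for $\phi$ maximizes

$$I_\phi(E)=\int\sum_v\mathbb E\big[\phi(q_v)-\phi(\pi_v)\big]\,d\nu.$$

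For $\phi(x)=x\log x$, this is $I(E)$.

**Sufficiency.** If $0<c_-\le\psi\le c_+$, then $\phi-c_-x\log x$ and $c_+x\log x-\phi$ are convex. Since $\mathbb Eq_v=\pi_v$, Jensen's inequality gives $c_-I\le I_\phi\le c_+I$. A maximizer of $I_\phi$ therefore has $I(E)\ge(c_-/c_+)\max I$.

**Choice of frequencies.** For necessity, fix $0<\epsilon<1/10$. We construct frequencies that are all at most $1/2$, and a set $F$ of mass $m\in[\epsilon,2\epsilon]$. The values $\psi(\pi_v)$ will equal a constant $\psi_F$ on $F$ and be at most $\epsilon\psi_F$ elsewhere. Since $\psi$ is positive and continuous on $(0,1]$, it can degenerate only near zero.

- If $\inf\psi=0$, choose $x\le\epsilon$ with $\psi(x)\le\epsilon\min_{[\epsilon,2\epsilon]}\psi$. Take $\lfloor(1-\epsilon)/x\rfloor$ tokens of frequency $x$, and let $F$ be one token with the remaining mass.
- If $\sup\psi=\infty$, choose $x\le\epsilon$ with $\epsilon\psi(x)\ge\max_{[1/4,1/2]}\psi$. Let $F$ consist of $\lceil\epsilon/x\rceil$ tokens of frequency $x$, and split the remaining mass equally between two tokens.

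**Expansion at small SNR.** Fix these frequencies and $d$, and concentrate $\nu$ at $s\to0$. The softmax has bounded first and second derivatives, so uniformly in $E$,

$$q_v-\pi_v=\sqrt s\,\pi_v\langle e_v-\bar e,\varepsilon\rangle+O\big(s(1+\|\varepsilon\|^2)\big).$$

The quotient $[\phi(t)-\phi(\pi_v)-\phi'(\pi_v)(t-\pi_v)]/(t-\pi_v)^2$ is bounded on $[0,1]$ and tends to $\phi''(\pi_v)/2$ as $t\to\pi_v$. Dominated convergence gives, uniformly in $E$,

$$I_\phi(E)=\tfrac s2Q(E)+o(s),\qquad Q(E)=\sum_v\pi_v\psi(\pi_v)\|e_v-\bar e\|^2.\tag{D.1}$$

**Loss of information.** By Eq. (B.2), every embedding satisfies

$$Q(E)/\psi_F\le m(4-2\sigma^2)+\epsilon\sigma^2\le4m-m\sigma^2.$$

Placing $F$ opposite all other tokens gives $Q/\psi_F\ge4m(1-m)^2\ge4m-8m^2$. Every maximizer of $I_\phi$ therefore has $\sigma^2\le16\epsilon+o(1)$.

Since all frequencies are at most $1/2$, they are the side lengths of a closed planar polygon. Its edge directions form an embedding with $\bar e=0$, for which Eq. (D.1) applied to CE gives $I=s/2+o(s)$. Equation (1) now yields $\eta(\phi)\le16\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem 5. ∎

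## Appendix E. Calculations for the Two-Frequency Example

**The CE minimizer.** Its Gram matrix is unique, and hence invariant under permutations of the rare tokens. These tokens either coincide or form a nondegenerate regular simplex. If they coincide, Eq. (1) gives $I\le2\beta(1-\beta)\bar s$. Orthonormal embeddings achieve $I\ge((1-\beta)/2-o(1))\bar s$ by Eq. (B.1). This is larger when $\beta<1/4$ and $V$ is large.

**Proof of Proposition 2.** Put $t=1-q_1$. At the stated embedding, $q_v=t/n$ for $v\ne1$ and $\|q\|^2=q_1^2+t^2/n$. The entries $G_{1v}=-1$ can only increase, and the entries $G_{vw}=1$ with $v,w\ne1$ can only decrease. The coefficients in Proposition 1 are continuous in $G$. It therefore suffices to show that those of the first kind are positive and those of the second kind are negative.

For the first kind, $q_1+q_v-\|q\|^2=q_1t(1+1/n)>0$. For the second kind,

$$q_vq_w(q_v+q_w-\|q\|^2)=\frac{t^2}{n^2}\Big(\frac{2t-t^2}n-q_1^2\Big)\le\frac1{n^2}\Big(\frac1n-q_1^2t^2\Big).$$

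We thus need $\int_0^Ss\,\mathbb E[q_1^2t^2]\,ds>S^2/(2n)$.

Let $f(s)=\mathbb E[q_1t]$. The signal $\langle e_Y,u\rangle\in\{\pm1\}$ has posterior variance $4q_1t$. Equation (2) gives $f'=-4\mathbb E[q_1^2t^2]$ and $2\int_0^\infty f=h_2(\beta)$, while Eq. (A.2) gives $f(s)\le e^{-s/2}/4$. Integrating by parts,

$$\int_0^Ss\,\mathbb E[q_1^2t^2]\,ds=\frac14\Big(\int_0^Sf-Sf(S)\Big)\ge\frac18\Big(h_2(\beta)-(1+S/2)e^{-S/2}\Big).$$

By hypothesis, this exceeds $S^2/(2n)$. ∎

**Numerical values.** We have $h_2(0.05)>0.1985$. For orthonormal embeddings at $s=49$, decoding by the largest coordinate succeeds whenever the true coordinate exceeds 5 and no other coordinate does. For a standard normal $N$, the error probability is therefore at most $\Pr(N>2)+50{,}256\Pr(N>5)<0.04$.
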